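# Two Explanations Suffice

Claude

*Autonomous unpublished manuscript*

## A Short Proof of the Sharp Calibration–Use Law

### Abstract

Boucher's *Out-Learn* determines the least worst-case error for recovering a bounded response from one reference block and one query block. The blocks follow fixed informative programmes, share an unknown gain with a known positive floor, and carry separate unrestricted polynomial drifts and bounded reading errors. The original proof computes a conditional radius piecewise, maximizes it over calibration intervals, and builds different witnesses in two noise regimes. We give a shorter proof that compares two explanations of the same data. One inequality gives the upper bound, and one family of witnesses attains it at every noise level. A single lemma transfers the argument to the raw readings. The whole theorem is recovered: the exact error for programmes of any length, attainment by the ratio-interval decoder, and pointwise optimality when both programmes are sparse. The only imported result is the finite-dimensional Hahn–Banach theorem.

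**Keywords:** optimal recovery; calibration; unknown gain; bounded errors; polynomial drift.

## 1 Compare two explanations before computing any interval

An instrument with unknown gain $g\ge g_0>0$ measures a unit reference and then a response $s\in[-S,S]$. After drift is cancelled as accurately as possible, it reports $g$ to within $e_c$ and $gs$ to within $e_o$. The main analytical result of *Out-Learn* [1, Theorem 5.3] says that the best worst-case error for $s$, even with access to every raw reading, is

$$
\mathcal R=\min\left\{S,\ \max\left\{\frac{Se_c+e_o}{g_0+2e_c},\ \frac{e_o}{g_0}\right\}\right\}. \tag{1}
$$

The formula suggests a proof by regimes. However, its two fractions combine into one condition. Write $x_+=\max\{x,0\}$. Clearing denominators shows that, for $0\le r\le S$,

$$
r\le\mathcal R\quad\Longleftrightarrow\quad g_0r\le e_o+e_c\,(S-2r)_+ . \tag{2}
$$

Indeed, $r$ is at most the first fraction exactly when $g_0r\le e_o+e_c(S-2r)$, and at most the second exactly when $g_0r\le e_o$.

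> The inequality in (2) is the condition for two responses at distance $2r$ to explain the same data. Proving this directly proves the law.

### 1.1 The argument on four readings

The primary example of [1] has $g_0=S=1$, quadratic drift, and reading errors at most $1/1000$. Both blocks use

$$
t=(0,2,3,5),\qquad \sigma=(1,1,-1,-1),\qquad w=\tfrac18(-1,5,-5,1).
$$

The weights cancel the drift and have $\ell_1$ norm $3/2$, so $e_c=e_o=3/2000$. This error allowance can be used in full, because

$$
\tfrac32\,\sigma=\left(\tfrac52-t_i\right)_i+(-1,1,-1,1).
$$

A change of $3/2000$ in amplitude is therefore a drift plus a permitted error.

Condition (2) reads $r\le\frac3{2000}\bigl(1+(1-2r)_+\bigr)$, that is, $r\le 3/1003$. The pairs $(g,s)=(1,1)$ and $(1003/1000,\,997/1003)$ attain it. Their gains differ by $2e_c$, their products differ by $2e_o$, and their responses differ by $6/1003$.

### 1.2 What is simplified, and what is inherited

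The theorem, the model and the decoder are Boucher's, as is the extremal pair at low noise. The contribution here is the proof. It never locates the worst observation or the worst calibration interval, and it does not split according to the noise level. No result of [1] is used.

Section 2 fixes the model. Sections 3 and 4 contain the complete argument. Section 5 records by-products, and Section 6 credits earlier methods.

## 2 What is observed, and what is assumed

### 2.1 One measurement block

A *programme* consists of times $t_1<\dots<t_n$ and signs $\sigma\in\{-1,1\}^n$. It comes with a drift degree $d$ and an error bound $\eta\ge0$. Let $\mathcal V\subset\mathbb R^n$ be the space of polynomials of degree at most $d$, evaluated at these times. An amplitude $q\in\mathbb R$ *fits* the readings $y\in\mathbb R^n$ if

$$
y=q\sigma+v+\xi\qquad\text{for some }v\in\mathcal V,\ \ \|\xi\|_\infty\le\eta .
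$$

The programme is *informative* if $\sigma\notin\mathcal V$. A *contrast* is a vector $w\perp\mathcal V$ with $w^T\sigma=1$. For an informative programme, fix a contrast $w$ of least $\ell_1$ norm and put

$$
A=\|w\|_1,\qquad e=\eta A,\qquad L=\mathcal V\oplus\mathbb R\sigma .
$$

An informative programme is *sparse* if $n=d+2$. Since the times are distinct, $\dim\mathcal V=d+1$ in that case, and so $L=\mathbb R^n$.

### 2.2 A reference, a query and a decoder

Fix two informative programmes, marked by subscripts $c$ for the reference and $o$ for the query. Their lengths, degrees and error bounds may differ. Fix also $g_0>0$ and $S>0$. Throughout, a *pair* $(g,s)$ satisfies $g\ge g_0$ and $|s|\le S$.

A pair *explains* the record $(y_c,y_o)$ if $g$ fits $y_c$ and $gs$ fits $y_o$. Drifts and errors are chosen separately in the two blocks. A *decoder* is any function $D(y_c,y_o)$. Its worst error is the supremum of $|D(y_c,y_o)-s|$ over all records and all pairs explaining them.

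A pair *passes* the numbers $(c,z)$ if

$$
|c-g|\le e_c,\qquad |z-gs|\le e_o .
$$

Let $I(c,z)$ be the set of responses in passing pairs. Explicitly,

$$
I(c,z)=[-S,S]\cap\bigl\{u/g:\ |u-z|\le e_o,\ \ \max\{g_0,c-e_c\}\le g\le c+e_c\bigr\}.
$$

When nonempty, the set of quotients is the continuous image of a compact rectangle. It is therefore a compact interval, and its endpoints occur at corners because $u/g$ is monotone in each variable. So $I(c,z)$ is the interval of [1, (13)–(14)].

The *ratio-interval decoder* computes $c=w_c^Ty_c$ and $z=w_o^Ty_o$ and returns the midpoint of $I(c,z)$. It rejects the record if that set is empty.

## 3 What one block says about its amplitude

We use the Hahn–Banach theorem in the following form [2, Theorem 5.16]: *a linear functional on a subspace of a finite-dimensional real normed space extends to the whole space with the same norm.* Equivalently, its norm is the least norm of an extension.

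**Lemma 3.1 (The contrast test).** *For an informative programme, if $q$ fits $y$, then $|w^Ty-q|\le e$. The converse holds whenever $y\in L$.*

*Proof.* If $y=q\sigma+v+\xi$, then $|w^Ty-q|=|w^T\xi|\le\eta A$.

For the converse, give $\mathbb R^n$ the norm $\|\cdot\|_\infty$ and restrict $x\mapsto w^Tx$ to $L$. The extensions of this restriction are exactly the contrasts, and their norms are their $\ell_1$ norms. By Hahn–Banach, the restriction has norm $A$. It therefore maps the compact, convex, symmetric set $\{\xi\in L:\|\xi\|_\infty\le\eta\}$ onto $[-e,e]$.

Choose $\xi$ in that set with $w^T\xi=w^Ty-q$. Then $y-q\sigma-\xi$ lies in $L\cap\ker w^T=\mathcal V$, so $q$ fits $y$. $\square$

Thus a pair that explains a record passes its two contrasts. For records in $L_c\times L_o$, explaining and passing are equivalent.

## 4 The law follows from one inequality

### 4.1 Statement and proof

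**Theorem 4.1 (Sharp joint calibration–use law; Boucher).** *In the model of Section 2, for fixed informative programmes of any lengths, the least worst error over all decoders is the number $\mathcal R$ in (1). The ratio-interval decoder attains it. If both programmes are sparse, that decoder is also pointwise optimal: at each explainable record, it minimizes the largest error over the pairs explaining that record.*

*Proof.* **Upper bound.** Suppose $(g,s)$ and $(g',s')$ pass the same $(c,z)$, and put $r=|s-s'|/2\le S$. Label the pairs so that $g\le g'$. Negating $s,s',z$ if necessary, assume $s\ge s'$. Then $s'\le S-2r$ and $0\le g'-g\le2e_c$, so

$$
2g_0r\ \le\ g(s-s')\ =\ (gs-g's')+(g'-g)\,s'\ \le\ 2e_o+2e_c(S-2r)_+ . \tag{3}
$$

By (2), $r\le\mathcal R$. Hence every interval $I(c,z)$ has length at most $2\mathcal R$. By Lemma 3.1, the interval computed from a record contains the true response, so its midpoint errs by at most $\mathcal R$.

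**Lower bound.** Put $r=\mathcal R$. For $0\le\delta\le e_c$, consider the two pairs

$$
(g_0,\ S)\qquad\text{and}\qquad(g_0+2\delta,\ S-2r). \tag{4}
$$

Their gains differ by $2\delta\le 2e_c$. Their products differ by $2h(\delta)$, where

$$
h(\delta)=g_0r-\delta(S-2r).
$$

We have $h(0)\ge0$, and the minimum of $h$ on $[0,e_c]$ is $g_0r-e_c(S-2r)_+$, which is at most $e_o$ by (2). By continuity, some $\delta\in[0,e_c]$ gives $0\le h(\delta)\le e_o$.

For this $\delta$, let $c$ be the mean of the two gains and $z$ the mean of the two products. Both pairs pass $(c,z)$. The record $(c\sigma_c,\,z\sigma_o)$ lies in $L_c\times L_o$ and has contrasts $(c,z)$, so both pairs explain it by Lemma 3.1. Their responses are $2r$ apart. Every decoder therefore errs by at least $r$ on one of them.

**Pointwise optimality.** For sparse programmes, every record lies in $L_c\times L_o$. By Lemma 3.1, the responses explaining a record then form exactly $I(c,z)$. The midpoint of an interval minimizes the largest distance to its points. $\square$

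The proof never divides by an error bound, so it includes $\eta_c=0$ and $\eta_o=0$. It also includes the saturated case $\mathcal R=S$.

### 4.2 Which steps have disappeared

**Table 1.** The same obligations in the two proofs.

| Obligation | Proof in [1] | Proof above |
|---|---|---|
| Bound the response interval | Follow its clipped endpoints as $z$ varies, find a turning point, and compare three noise ranges (Theorem 5.2) | Inequality (3) |
| Account for calibration | Maximize that radius over gain intervals in two regimes | Already in (3) |
| Find extremal pairs | Two constructions, chosen by comparing $e_o$ with $g_0S/2$ | The family (4) |
| Match all raw readings | Use duality (Theorem 3.1), then assign drifts and errors from closest polynomials | Lemma 3.1 |
| Prove pointwise optimality | A separate lifting argument (Lemma 5.1) | Lemma 3.1 again |

Both proofs use norm duality once, and Lemma 3.1 carries no more of it than [1, Theorem 3.1]. The first two rows are the main saving: the conditional-radius theorem and the optimization after it become one displayed line.

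## 5 What else the same lines give

### 5.1 Precision is a linear budget

**Corollary 5.1 (Linear qualification test).** *In the setting of Theorem 4.1, let $0\le\tau<S$. Some decoder has worst error at most $\tau$ if and only if*

$$
\eta_oA_o+(S-2\tau)_+\,\eta_cA_c\ \le\ g_0\tau .
$$

*Proof.* Since $\tau<S$, we have $\mathcal R\le\tau$ exactly when both fractions in (1) are at most $\tau$. These conditions are $e_o+e_c(S-2\tau)\le g_0\tau$ and $e_o\le g_0\tau$. $\square$

For the primary study of [1], where $g_0=S=1$, $\eta_c=\eta_o=10^{-3}$ and $\tau=3\times10^{-3}$, the test is $A_o+0.994\,A_c\le3$. The choices $(A_c,A_o)=(3/2,3/2)$ and $(1,2)$ qualify, while $(2,2)$ does not. This agrees with the designs reported there.

### 5.2 The conditional radius needs no separate argument

Suppose there is no reference, but $g\in[a,b]$ is known, with $0<a\le b$. We observe only a number $z$ within $e_o$ of $gs$. Put $g_0=a$ and $e_c=(b-a)/2$.

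Any two gains still differ by at most $2e_c$, so (3) holds. Both gains in (4) lie in $[a,b]$, so the lower bound holds too. The least worst error is therefore

$$
\min\left\{S,\ \max\left\{\frac{S(b-a)+2e_o}{2b},\ \frac{e_o}{a}\right\}\right\}.
$$

This is the formula of [1, Theorem 5.2].

### 5.3 The pointwise claim cannot cover every length

Let an exact reference reveal $g=1$, with $g_0=1$ and $S=2$. For the query, take

$$
d=0,\qquad \sigma_o=(1,1,-1),\qquad \eta_o=1,\qquad w_o=(\tfrac12,0,-\tfrac12).
$$

This contrast is optimal, since $w^T\sigma_o=1$ forces $\|w\|_1\ge1$. At $y_o=(1,-1,0)$, the decoder forms the interval $[-\frac12,\frac32]$ and returns $\frac12$.

However, $s$ fits $y_o$ exactly when the entries of $(1-s,\,-1-s,\,s)$ lie within $1$ of one constant. The first two entries force that constant to be $-s$, and the third then requires $|s|\le\frac12$. At this record the decoder has worst error $1$, whereas the answer $0$ has worst error $\frac12$. The sparsity hypothesis in the last clause of Theorem 4.1 cannot simply be dropped.

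## 6 Closest earlier work and the limits of this note

**The source theorem.** Boucher [1] proves Theorem 4.1, and we know of no other earlier proof. When $e_o\le g_0S/2$, taking $\delta=e_c$ in (4) gives his witness (17). Our witness record, with each block proportional to its sign vector, also follows his construction.

**Optimal recovery.** The midpoint rule and the lower bound from two indistinguishable inputs are classical; see Micchelli and Rivlin [3] and Traub, Wasilkowski and Woźniakowski [4]. Measuring difficulty by the largest separation compatible with the data is the modulus-of-continuity viewpoint treated by Donoho [5]. For linear observations with bounded errors, Ettehad and Foucart [6] compute Chebyshev centres and obtain optimal weights by constrained norm minimization. Lemma 3.1 is a standard duality argument of this kind. Here it is combined with (3), which handles the product $gs$.

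**Uncertain coefficients.** The identity in (3) is the usual splitting of a difference of products. The resulting allowance, an error in the observation plus an error in the coefficient times the size of the unknown, resembles the Oettli–Prager criterion for interval linear equations [7]. Central estimates with errors in both input and output are studied more generally in set-membership identification [8].

**Drift cancellation.** Weighted polarity sequences that remove polynomial drift are established in metrology; see Swanson and Schlamminger [9]. Nothing here changes how those sequences are constructed.

## 7 What has been established

The calibration–use law rests on two facts. A least-norm contrast gives an exact test on the span of signal and drift. Two responses at distance $2r\le2S$ can pass the same tests exactly when $g_0r\le e_o+e_c(S-2r)_+$.

The scope is that of the original theorem: fixed informative programmes, a common gain, and separate unrestricted drifts. Adaptive calibration designs and the physical validity of the model are not addressed.

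**Research status.** The proofs rely on no machine computation and have not been formally verified.
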